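# Ranking initial segments of lists

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning; Ranking; Lower bounds; Dynamic programming; Fine-grained complexity

**Abstract.** Warmuth, Koolen and Helmbold learn the best way to fill $N$ slots with initial segments of $K$ disjoint lists using $O(KN\ln N)$ operations per request. They ask for an extension in which a request costs its position in the list, and suggest nesting combined lists of sizes $1,\dots,N$. We prove that algorithms which output such nested rankings cannot keep this efficiency. For fixed $K\ge3$ and large $N$, every sum-product recurrence over the rankings has $N^{K-1-o(1)}$ gates, and every linear description of their convex hull has at least $N^{0.58(K-1)}$ inequalities. For arbitrary algorithms that output rankings and have polynomially sublinear regret, the optimal constant $\alpha$ in a running time of $N^{\alpha K}$, up to polynomial factors, equals the exponent of the Clique problem. Under the randomized Exponential Time Hypothesis, a fixed power of the number of combined lists is necessary even when $K$ is as large as $N$. Under the same hypothesis, discounted cumulative gain and reciprocal rank also require time $N^{\Omega(K)}$.

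## 1. Introduction

Take $K$ disjoint base lists of $N$ items each. A *combined list* consists of an initial segment of every base list, with $N$ items in all. Warmuth, Koolen and Helmbold [19] compete online with the combined list that misses the fewest requests. For fixed $K$ there are $\Theta(N^{K-1})$ candidates, yet their implementation of Hedge needs only $O(KN\ln N)$ arithmetic operations per trial.

Their loss ignores the order of the items. The first open problem of [19] is to charge a request for its distance from the top. The approach suggested there is to overlay combined lists of sizes $1,\dots,N$, each contained in the next, so that the item in position $i$ is missed by $i-1$ of them. We call such a nested sequence a *ranking*. It is the top $N$ of a merge that respects the order of every base list.

We determine the cost of this extension. Small regret is attainable, but the computational saving is not.

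- For fixed $K\ge3$, a sum-product recurrence over the rankings needs one gate per combined list, up to logarithmic factors. Linear descriptions of the kind used by Component Hedge need $N^{\Omega(K)}$ inequalities. Both bounds are unconditional (Theorem 5.6).
- The best exponent $\alpha$ for online ranking in time $N^{\alpha K}$ equals the Clique exponent $\gamma$ (Theorem 5.7; both are defined in Section 2). This identity is also unconditional.
- Under the randomized Exponential Time Hypothesis, the time per trial is at least a fixed power of the number of combined lists, for every growth rate $N=\lceil K^\theta\rceil$ with rational $\theta\ge1$ (Theorem 5.8).
- For discounted cumulative gain and reciprocal rank, the exponent is at least $\gamma/2$ (Theorem 6.1).

As in [19], the algorithm has to predict with an object of the same kind as the comparator. This restriction matters. An algorithm allowed to display any $N$ items in any order gets sublinear regret by sorting perturbed request counts.

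**Previous work.** The NP-hardness result of [19] needs items that occur on several lists, whereas our lists are disjoint. Our batch problem is to schedule chains of unit jobs on one machine so as to minimize $\sum_j w_j\min(C_j,N+1)$. Without the truncation, a classical ratio rule solves it [3,16].

Scheduling chains is known to be NP-hard when jobs have individual due dates [13,14]. It is hard with respect to the number of chains when there are delays or time windows [1,4]. Hardness is also known for piecewise linear cost functions built as part of the reduction [7]. In our problem the cost function is fixed and the input consists of weights alone. We know of no earlier hardness result for it.

**Why ranking is harder.** Without ranks, the base lists interact only through the total number of slots they use, and this is what makes convolution applicable. With ranks, every item delays the items below it. We show that the cutoff chosen for a list can stand for an arbitrary vector, in such a way that the delay between two lists is the inner product of their vectors. All our lower bounds come from this construction.

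**Outline of the paper.** Section 2 fixes the setting. Sections 3 and 4 give the batch and online algorithms that the lower bounds are measured against. Section 5 contains the construction and its consequences. Section 6 treats other discounts, and Section 7 lists open problems.

## 2. Setting

Throughout, $N\ge K\ge2$. Slot $(k,j)$ is the $j$th place of base list $k$, and a request names a slot. Let
$$\mathbb C_{n,K}=\Big\{c\in\mathbb Z_{\ge0}^K:\ \sum_k c_k=n\Big\}.$$
A *ranking* is a sequence $r=(c^0,\dots,c^N)$ with $c^n\in\mathbb C_{n,K}$ and $c^{n-1}\le c^n$ coordinatewise. In step $n$ one list *moves*, and its next slot receives position $n$. The other lists *wait*. We say that $r$ *ends in* $c^N$.

The loss of $r$ on a request for $(k,j)$ is
$$x_{k,j}(r)=\#\{n\in\{1,\dots,N\}: c^n_k<j\}.$$
This is $i-1$ if the slot has position $i$, and $N$ if it is absent. If slot $(k,j)$ is requested $w_{k,j}$ times, the total loss is $w\cdot x(r)$.

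In each of $T$ trials a randomized algorithm outputs a ranking and then sees a request. It knows $T$, and the request sequence is fixed in advance. Its *regret* is its expected total loss minus the loss of the best ranking in hindsight.

An algorithm *has exponent* $\alpha$ if there are a constant $a\ge1$ and a function $f$ such that, for all $K,N,T$,
$$\text{regret}\le f(K)N^aT^{1-1/a},\qquad \text{time per trial}\le f(K)N^{\alpha K}(NT)^a. \tag{1}$$

The *Clique exponent* $\gamma$ is the infimum of all $e$ with the following property: for some $\kappa\ge3$ with $e\kappa\ge2$, a bounded-error algorithm detects $\kappa$-cliques in $\nu$-vertex graphs in time $O(\nu^{e\kappa})$. Fast matrix multiplication gives $\gamma\le\omega/3<0.8$ [15].

The randomized Exponential Time Hypothesis (rETH) says that, for some $\varepsilon>0$, no bounded-error algorithm decides 3-SAT with $m$ clauses in time $O(2^{\varepsilon m})$. By sparsification [8] this is equivalent to the usual formulation in terms of variables. It implies $\gamma>0$: split the clauses into $\kappa$ groups and join consistent satisfying assignments of different groups (compare [2]).

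## 3. Batch algorithms

Rankings are paths in the graph on $\bigcup_{n\le N}\mathbb C_{n,K}$ whose edges increase one coordinate by one. Give each edge the number of requests missed by the combined list it enters. A shortest path is then a best ranking. This *lattice graph* has at most $KN|\mathbb C_{N,K}|$ edges.

We can do somewhat better by exploiting the ratio rule.

**Fact 3.1** ([3,16]). *Given chains of weighted unit jobs, divide each chain into blocks by repeatedly removing the longest initial piece of maximum average weight. Scheduling all blocks in any order of nonincreasing average weight minimizes the total weighted completion time.*

Fix the combined list $c$ in which the ranking ends. The loss is $N$ times the number of requests outside $c$ plus, for each pair of slots in $c$, the request count of the later one. Order the slots by Fact 3.1, breaking ties by list number. The relative order of the slots of lists $k$ and $l$ then depends only on $c_k$ and $c_l$. So the least loss of a ranking that ends in $c$ has the form
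$$\sum_k\psi_k(c_k)+\sum_{k<l}\psi_{kl}(c_k,c_l), \tag{2}$$
with nonnegative integer terms that can be tabulated in polynomial time.

We minimize (2) by the split-and-list method of Williams [20]. Suppose there are $Q\ge1$ requests. Divide the lists into $\kappa$ groups of at most $\lceil K/\kappa\rceil$ lists, and create a vertex for each choice of cutoffs within a group. Guess the following integers, all in $[0,NQ]$:

- for each group, the number of slots it uses and the sum of the terms of (2) inside it;
- for each pair of groups, the sum of the terms between them.

For each guess whose slot numbers add up to $N$, keep the vertices and the edges between groups that agree with it, and test for a $\kappa$-clique. The cheapest successful guess gives the minimum. Bisection recovers a clique, and repetition reduces the error. We have shown:

**Lemma 3.2.** *Suppose $\kappa$-cliques can be detected in time $O(\nu^{e\kappa})$, where $2/\kappa\le e\le1$. Then a best ranking for $Q$ requests can be found with probability $1-\varepsilon$ in time $f(K)N^{eK}(NQ)^{O(\kappa^2)}\ln(2/\varepsilon)$.*

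## 4. Online algorithms

Either batch algorithm can drive Follow the Perturbed Leader [11]. Let $R=\lceil\sqrt T\rceil$, and give each slot an independent uniform number $\xi_{k,j}\in\{1,\dots,R\}$ of fictitious requests. In trial $t$ play a best ranking $r_t$ for the fictitious and past requests, with a fixed rule for ties.

By the usual be-the-leader induction, playing $r_{t+1}$ in trial $t$ would exceed the loss of any $r$ by at most $\xi\cdot(x(r)-x(r_1))\le RN^2$. A request shifts one uniform variable by one, so the distributions of $r_t$ and $r_{t+1}$ are within total variation distance $1/R$. If each batch call fails with probability at most $1/T$, the regret is at most $RN^2+NT/R+N$. This proves:

**Theorem 4.1.** *Regret $O(N^2\sqrt T)$ is achievable in time $|\mathbb C_{N,K}|(NT)^{O(1)}$ per trial. For every $\alpha>\gamma$ it is also achieved by an algorithm with exponent $\alpha$.*

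If time is no concern, one can get the regret that the overlay idea aims for. Run Component Hedge with the lattice vertices of levels $1,\dots,N$ as components. Its tuned regret is at most $\sqrt{2B\Delta}+\Delta$, where $B$ is the loss of the best ranking and $\Delta$ is the relative entropy from that ranking to the prior usage vector [12]. The walk that moves list $k$ from $c\in\mathbb C_{n,K}$ with probability $(c_k+1)/(n+K)$ is uniform on every level. With this prior, $\Delta=\sum_{n\le N}\ln|\mathbb C_{n,K}|$, the total complexity of the $N$ separate problems. So the obstacle to overlaying is computational.

## 5. Lower bounds

Sections 5.1 and 5.2 develop the construction. We apply it to recurrences and linear descriptions in Section 5.3, and to arbitrary algorithms in Sections 5.4 and 5.5.

### 5.1. Tables and ramps

We pass from online to batch algorithms by resampling, as in [19, Section 6.1].

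**Lemma 5.1.** *Suppose an algorithm has regret at most $\rho T^{1-1/a}$. Given $Q$ requests, $\lceil(3Q\rho)^a\rceil$ trials suffice to produce, with probability at least $2/3$, a ranking whose loss exceeds the minimum by less than $1$.*

**Proof.** Feed the algorithm independent uniform samples from the $Q$ requests, and return its ranking from a uniformly random trial. The expected excess loss of this ranking on the $Q$ requests is at most $Q\rho T^{-1/a}\le1/3$. Apply Markov's inequality. □

Request counts are easier to design through their partial sums. A *table* consists of integers $D_k(j)\ge0$ for $1\le k\le K$ and $0\le j\le N$. Its cost on a ranking is
$$D(r)=\sum_{n=1}^N\sum_{k=1}^K D_k(c^n_k).$$

**Lemma 5.2.** *If the entries of $D$ are at most $U$, there is a sequence of at most $2UKN$ requests on which every ranking $r$ has loss $D(r)$ plus a constant. In particular, $D(r)$ is an affine function of $x(r)$.*

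**Proof.** Put $w_{k,j}=U+D_k(j-1)-D_k(j)\in[0,2U]$. The number of requests missed by $c^n$ is
$$U(KN-n)+\sum_k\big(D_k(c^n_k)-D_k(N)\big).$$
Sum over $n$. □

Split $D(r)$ into two parts. The lists that move contribute the *transit cost*
$$\sum_k\sum_{j=1}^{c^N_k}D_k(j),$$
which depends only on where the ranking ends. The remainder is the *waiting cost*.

For a finite multiset $A$ of positive integers, let $P_g(A)$ be the number of elements that are at least $g$. Define
$$\langle A,A'\rangle=\sum_{u\in A}\sum_{u'\in A'}\min(u,u')=\sum_{g\ge1}P_g(A)P_g(A').$$
This form is familiar from convex relaxations in scheduling [17]. If $A$ has elements $u_1\le\dots\le u_d$, its *ramp* is the sequence
$$0,\ u_1,\ u_1+u_2,\ \dots,\ u_1+\dots+u_d .$$
The first entry is the *foot* and the last is the *top*. The ramp of the empty multiset is the single entry $0$.

**Lemma 5.3.** *Let $D_k(0)=0$ for all $k$, and let $c\in\mathbb C_{N,K}$. Suppose that, for each $k$, the entries of $D_k$ ending at index $c_k$ form the ramp of $A_k$. Then the least waiting cost of a ranking that ends in $c$ is*
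$$\sum_{k<l}\langle A_k,A_l\rangle .$$

**Proof.** Label the last $|A_k|$ slots taken from list $k$ with the elements of $A_k$ in nondecreasing order. When a labelled slot is placed, each other list pays at least the sum of its labels placed so far. Hence every pair of labelled slots from different lists contributes at least the label of the earlier one, and so at least the smaller label.

For equality, advance the lists one after another to the feet of these ramps, beginning with list $K$. Every waiting list is at a zero entry during this phase. Then place the labelled slots in nondecreasing order of label. □

The entries before the final ramp have no effect on this minimum. One list can therefore store many unrelated multisets, and its cutoff decides which of them is active.

### 5.2. Encoding a selection problem

A *selection problem* has $p$ menus. Option $i$ of menu $k$ consists of a multiset $A_{k,i}$ of even size and an integer fee $\phi_{k,i}$. A selection $s$ picks one option from every menu, and its value is
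$$\operatorname{val}(s)=\sum_k\phi_{k,s_k}+\sum_{k<l}\langle A_{k,s_k},A_{l,s_l}\rangle .$$
Assume that
$$1\le p<K\qquad\text{and}\qquad N\ge3+\sum_{k,i}\big(|A_{k,i}|+2\big). \tag{3}$$

Let the integer $V\ge1$ be an upper bound on each of three quantities: the sum of the entries of any one ramp, the sum of all absolute fees, and the sum of $\langle A_{k,i},A_{l,i'}\rangle$ over all pairs of options. Put $F=4V$ and $G=20pV$. We build a table with $D_k(0)=0$ for every $k$.

- List $k\le p$ has one segment per option, laid out consecutively from index $1$. A segment is one entry, the *toll*, followed by the ramp of the option. Let segment $i$ end at index $e_{k,i}$. The tolls are determined by
$$\sum_{j\le e_{k,i}}D_k(j)=Ge_{k,i}+\phi_{k,i}-F. \tag{4}$$
- All remaining entries of lists $1,\dots,K-1$ are *barriers*, equal to $G(N+1)$.
- List $K$ is padding. It consists of segments $(2G,0)$, preceded by one segment $(3G,0,0)$ if $N$ is odd.

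For example, a menu with options $\{1,3\}$ and $\{2,2\}$ becomes
$$0\ \big|\ \text{toll},0,1,4\ \big|\ \text{toll},0,2,4\ \big|\ \text{barrier},\dots$$
Every toll is at least $2G-7V\ge G$. In effect it pays in advance for its whole segment, at the rate of $G$ per slot.

To a selection $s$ we associate the combined list that takes $e_{k,s_k}$ slots from each list $k\le p$ and the rest from list $K$. The numbers $e_{k,i}$ are even, so by (3) list $K$ also stops at the end of a segment.

**Lemma 5.4.** *Every ranking that minimizes $D$ ends in the combined list of a minimum-value selection and never waits at a toll. Conversely, every minimum-value selection arises from such a ranking. The entries of $D$ and the time to compute them are polynomial in $N$, the largest multiset element and the largest absolute fee.*

**Proof.** Define the *excess* of list $k$ as its transit cost minus $Gc^N_k$. Then $D(r)$ is $GN$ plus the excesses plus the waiting cost. There are three cases.

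1. If the list stops at the end of option $i$, its excess is $\phi_{k,i}-F\ge-5V$.
2. If it stops at index $0$ or at the end of a padding segment, its excess is $0$.
3. Otherwise its excess is at least $G-6V$. Inside an option this follows from (4), since at least one slot is unused and the unpaid entries sum to at most $V$. Inside a padding segment or on a barrier, the excess is at least $G$.

By Lemma 5.3, the best ranking that ends in the combined list of $s$ costs
$$GN-pF+\operatorname{val}(s)\le GN-pF+2V. \tag{5}$$

All other rankings we must exclude cost more than the right side of (5). If some list is in case 3, the cost is at least $GN+G-6V-5pV>GN$. If none is, but some list $k\le p$ stays at index $0$, the cost is at least $GN-(p-1)F-V=GN-pF+3V$. If the ranking ends in a selection but waits at a toll, the cost is at least $GN-pF-V+G$. The claims now follow from (5). □

Multisets can represent arbitrary vectors. For $z\in\{-Z,\dots,Z\}^m$, write $\bar z=(0,z,-z)$ and $\pi_g=2Z(2m+2-g)$ for $1\le g\le2m+1$. The numbers $\pi_g+\bar z_g$ are nonnegative and nonincreasing in $g$. So there is a multiset $A(z)$ with elements at most $2m+1$ such that
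$$P_g(A(z))=2(\pi_g+\bar z_g). \tag{6}$$
Its size is $4Z(2m+1)$, and the sum of its elements does not depend on $z$. Moreover,
$$\langle A(z),A(z')\rangle=8\,z\cdot z'+h(z)+h(z'),\qquad h(z)=2\,\pi\cdot\pi+4\,\pi\cdot\bar z .$$

Suppose each option comes with a vector $z$ and an integer $\psi$. Give it the multiset $A(z)$ and the fee $8\psi-(p-1)h(z)$. Writing $z_k,\psi_k$ for the data selected from menu $k$, we obtain
$$\operatorname{val}(s)=8\Big(\sum_k\psi_k+\sum_{k<l}z_k\cdot z_l\Big). \tag{7}$$

### 5.3. Lower bound for recurrences and linear descriptions

A *sum-product recurrence* is a circuit of two-input gates $+$ and $\times$ whose inputs are arbitrary monomials, with positive coefficients, in variables $X_{k,j}$. It *represents the rankings* if the exponent vectors of its output are exactly the vectors $x(r)$. With $X_{k,j}=\beta^{w_{k,j}}$, the output is then the normalizer of Hedge for some positive prior. A graph with $E$ edges whose paths realize exactly these loss vectors additively, as in [18,19], gives such a recurrence with at most $2E$ gates.

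A *linear description* is a polyhedron that maps affinely onto the convex hull of the $x(r)$. The usage polytope of Component Hedge is one, for any choice of components in which the loss is linear.

Following Fiorini et al. [5], we look for a face that maps onto the correlation polytope.

**Lemma 5.5.** *Let $K\ge3$, $q\ge1$, $p=K-1$ and $N\ge8K^3q^22^q$. There are request counts $w$ and an affine map that takes the loss vectors of the rankings minimizing $w\cdot x(r)$ onto $\{bb^{\mathsf T}:b\in\{0,1\}^{pq}\}$.*

**Proof.** Divide $pq$ bits into $p$ groups of size $q$. The options of menu $k$ are the assignments to group $k$. Introduce two vector coordinates for each pair $i<i'$ of bits from different groups. On these coordinates the menu owning $i$ has $(b_i,b_i)$, the menu owning $i'$ has $(b_{i'},-b_{i'})$, and the other menus have zeros. Put $\psi=0$.

By (7) every selection has value $0$. There are $m\le pq(pq-1)$ coordinates, and each of the $p2^q$ segments has length $8m+6$, so (3) holds. By Lemma 5.4, each optimal ranking selects some $b$, and every $b$ occurs. We show that each product $b_ib_{i'}$ agrees, on optimal rankings, with an affine function of $x(r)$.

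By Lemma 5.2, the number of steps a list spends at a given index is affine in $x(r)$. An optimal ranking spends one step at each toll up to that of the selected option, and none at later tolls. Taking differences gives the indicators of the selected options. So every function of a single $s_k$ is affine on optimal rankings. This covers $b_ib_{i'}$ when both bits lie in one group, including $i=i'$.

For each $g$, form a table $D^g$ that is zero outside the ramps. Inside a ramp, replace each partial sum by the number of its summands that are at least $g$. Let $W_g(r)$ be the waiting cost for $D^g$. It equals $D^g(r)$ minus a sum of functions of single $s_k$, so it is affine on optimal rankings. Counting pairs as in Lemma 5.3 gives
$$W_g(r)\ge\sum_{k<l}P_g(A_{k,s_k})P_g(A_{l,s_l}). \tag{8}$$

Since $\sum_gD^g\le D$, the left sides of (8) sum to at most the waiting cost for $D$. For an optimal ranking the right sides sum to exactly that cost. Hence (8) is an equality for every $g$.

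Finally, take the $g$ at which $\bar z$ holds the first coordinate of the pair $i<i'$. By (6), the right side of (8) is $4b_ib_{i'}$ plus an affine function of $b_i$ and $b_{i'}$. □

**Theorem 5.6.** *Let $K\ge3$, $q\ge1$ and $N\ge8K^3q^22^q$. Every sum-product recurrence that represents the rankings has at least $2^{(K-1)q-1}$ gates, and every linear description has at least $1.5^{(K-1)q}$ inequalities. For fixed $K$ and large $N$, this gives the bounds*
$$\Omega\big((N/\ln^2N)^{K-1}\big)\qquad\text{and}\qquad N^{0.58(K-1)}.$$

**Proof.** Kaibel and Weltge [10] show that a polyhedron mapping affinely onto $\operatorname{conv}\{bb^{\mathsf T}:b\in\{0,1\}^n\}$ has at least $1.5^n$ facets. By Lemma 5.5, every linear description has a face that is such a polyhedron, with $n=(K-1)q$. This gives the second bound.

For the first we use the Sidon-set method [6,9]. Each node of the circuit has a set of exponent vectors. Inputs have singletons, $+$ takes unions and $\times$ takes Minkowski sums. Replace each set by its minimizers of $w\cdot x$, and delete any wire into a $+$ gate that no longer contributes. Discard the nodes with no path to the output. Then apply the linear part of the map from Lemma 5.5. The gates still compute unions and Minkowski sums, and the output set $Y$ is a translate of $\{bb^{\mathsf T}\}$.

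A sum of two elements of $Y$ determines the unordered pair. Indeed, the diagonal of $bb^{\mathsf T}+b'b'^{\mathsf T}$ gives $b+b'$, and then
$$(b-b')(b-b')^{\mathsf T}=2(bb^{\mathsf T}+b'b'^{\mathsf T})-(b+b')(b+b')^{\mathsf T}$$
gives $b-b'$ up to sign.

The set $S_v$ at any node $v$ satisfies $S_v+t_v\subseteq Y$ for some $t_v$. If $|S_v|\ge2$, the property just proved makes $t_v$ unique. In particular, at most one input of a $\times$ gate has more than one element.

Fix $y\in Y$. Walk back from the output through nodes $v$ with $|S_v|\ge2$ and $y-t_v\in S_v$. At a $\times$ gate take the input that is not a singleton. At a $+$ gate take an input containing $y-t_v$, and stop if that input is a singleton. The last wire determines $y$, which is that singleton plus $t_v$. So there are at least $|Y|=2^{(K-1)q}$ wires, and at least half as many gates.

For fixed $K$, the largest admissible $q$ has $2^q=\Omega(N/\ln^2N)$. Also $\log_21.5>0.58$. □

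For fixed $K$, the lattice graph gives a recurrence and a linear description of size $O(N^K)$. It is therefore optimal among recurrences up to a factor $N^{1+o(1)}$.

### 5.4. Lower bound by reduction from Clique

Fix $K\ge3$ and $q\ge2$, and let $p=K-1$. Constants hidden in this subsection may depend on $K$ and $q$.

Given a graph on $\nu$ vertices, say that two vertices *conflict* if they are equal or nonadjacent. The options of each menu are the $\nu^q$ tuples of $q$ vertices, and $\psi$ counts the conflicting pairs within the tuple. There is one vector coordinate for each pair of menus $k<l$ and each vertex $u$. On this coordinate:

- menu $k$ records how often $u$ occurs in its tuple;
- menu $l$ records how many entries of its tuple conflict with $u$;
- all other menus have zero.

Then $z_k\cdot z_l$ counts the conflicts between the two tuples. By (7), the minimum value is zero exactly when the graph has a clique of size $pq$. The vectors have $O(\nu)$ bounded coordinates, so (3) holds for some $N=O(\nu^{q+1})$.

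Suppose an online algorithm satisfies (1). Lemmas 5.4 and 5.2 produce polynomially many requests, with a degree independent of $K$ and $q$. Losses are integers, so Lemma 5.1 finds an optimal ranking with probability at least $2/3$. The total time is $O(N^{\alpha K+C})$, where $C\ge2$ depends only on $a$. Hence
$$\gamma\le\frac{(q+1)(\alpha K+C)}{q(K-1)} .$$
Letting $K$ and $q$ grow gives $\gamma\le\alpha$. With Theorem 4.1 we obtain:

**Theorem 5.7.** *The infimum of the exponents of online ranking algorithms is the Clique exponent $\gamma$.*

In [19], the Fast Fourier Transform makes the algorithm faster than the size of its path graph. For ranking with large $K$, matrix multiplication plays that role. Theorem 5.7 says that any further gain in the exponent is the same thing as a faster Clique algorithm.

### 5.5. Lower bound by reduction from Exact Cover

We now let $K$ grow with $N$. The encoding (6) takes too much space for this, so we use multisets directly.

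**Theorem 5.8.** *Assume rETH. There is an $\varepsilon>0$ such that, for every $a\ge1$ and every rational $\theta\ge1$, no online algorithm has regret at most $N^aT^{1-1/a}$ and time per trial at most*
$$|\mathbb C_{N,K}|^\varepsilon(NT)^a$$
*on all instances with $N=\lceil K^\theta\rceil$. Without assuming rETH, polynomial time with this regret implies $\mathrm{RP}=\mathrm{NP}$.*

**Proof.** We first recall a reduction from 3-SAT to Exact Cover. There is an element for every variable, clause and occurrence of a literal. For each variable and truth value, take the set consisting of the variable and the occurrences that this value falsifies. For each occurrence $o$ in a clause $C$, take $\{C,o\}$ and $\{o\}$. An exact cover exists if and only if the formula is satisfiable. The total size $S$ of the sets is linear in the number of clauses.

Number the elements from $1$, and divide the sets into at most $\lceil S/q\rceil$ groups of at most $q$ sets. Each group is a menu whose options are its subfamilies. The multiset of an option contains an element twice for each chosen set containing it. Let $E$ contain every element twice, and give an option with multiset $A$ the integer fee $\frac12\langle A,A\rangle-\langle A,E\rangle$. Then
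$$2\operatorname{val}(s)+\langle E,E\rangle=\sum_g\Big(\sum_kP_g(A_{k,s_k})-P_g(E)\Big)^2 .$$
The right side vanishes exactly for exact covers. Condition (3) holds if $(K-1)q\ge S$ and $N\ge4S2^q+3$.

For $\theta=1$, take $q=1$ and $K=N=8S+3$. For $\theta>1$, put $q=\lfloor\frac{\theta-1}2\log_2K\rfloor$ and take the least $K$ with $(K-1)q\ge S$. For large $S$ we then have $Kq\le2S$ and $4S2^q+3\le K^\theta$.

In both cases $N$ is polynomial in $S$, and
$$\ln|\mathbb C_{N,K}|\le K\Big(1+\ln\frac{N+K}K\Big)=O(S),$$
with an absolute constant once $S$ is large. Lemmas 5.1, 5.2 and 5.4 therefore decide satisfiability in time $2^{O(\varepsilon S)}S^{O(1)}$. This contradicts rETH for small $\varepsilon$. The error is one-sided because a proposed cover can be checked, which gives the last statement. □

Together with Theorem 4.1, this shows that under rETH the time needed in these regimes is $|\mathbb C_{N,K}|^{\Theta(1)}$, up to polynomial factors.

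## 6. Other discounts

Suppose a hit in position $i$ earns $v_i$, where $v_1>\dots>v_N>v_{N+1}=0$. The corresponding loss charges $\lambda_n=v_n-v_{n+1}$ for a miss of $c^n$. Call this loss *$\delta$-regular* if, after scaling by a factor at most polynomial in $N$, the following hold for all large $N$:
$$\lambda_n\ge1\ \text{ for all }n,\qquad \lambda_n\le1+N^{-\delta}\ \text{ for }N-N^\delta\le n<N,\qquad \lambda_N\ge N^\delta .$$

Discounted cumulative gain has $v_i=1/\log_2(i+1)$, and reciprocal rank has $v_i=1/i$. In both cases $\lambda_1\ge\dots\ge\lambda_{N-1}$ by convexity. Also $\lambda_n/\lambda_{N-1}=1+O((N-n)/N)$ for $N/2\le n<N$, and $\lambda_N/\lambda_{N-1}=\Omega(N)$. Dividing by $\lambda_{N-1}$ shows that both are $\delta$-regular for every $0<\delta<1/2$.

Lemma 5.1 holds unchanged. Lemma 5.2 holds with $D(r)$ replaced by the weighted cost
$$D^\lambda(r)=D(r)+\sum_n(\lambda_n-1)\sum_kD_k(c^n_k). \tag{9}$$
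The large final weight rewards stopping at the foot of a ramp, so the tolls no longer do their job. We replace them by a congruence.

**Theorem 6.1.** *For a $\delta$-regular loss with $0<\delta\le1$, every online algorithm with exponent $\alpha$ has $\alpha\ge\delta\gamma$. In particular, $\alpha\ge\gamma/2$ for discounted cumulative gain and for reciprocal rank.*

**Proof.** Take the selection problem of Section 5.4. It has $p=K-1$ menus with $I=\nu^q$ options each. All multisets have the same size $d=O(\nu)$ and the same sum $\sigma=O(\nu^2)$. The fees and the sums of the ramp entries are $O(\nu^3)$. Put
$$M=Kd,\qquad L=p\big((I-1)M+d\big).$$

In list $k\le p$, place the ramp of option $i$ at indices $(i-1)M,\dots,(i-1)M+d$. In list $K$, put zeros at indices $0,\dots,N-L$ and at $N-L+iM$ for $1\le i\le p(I-1)$. All other entries are *walls*, of height at least $K\sigma$. For a suitable $G=O(\nu^3)$ we can choose heights $O(\nu^3)$ such that:

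- the transit cost of list $k\le p$ to the top of option $i$ is $(i-1)G+\phi_{k,i}$, plus a constant depending only on $k$;
- the transit cost of list $K$ to index $N-L+iM$ is $iG$.

A selection $s$ determines the combined list with $c_k=(s_k-1)M+d$ for $k\le p$. List $K$ then stops at one of the indices $N-L+iM$, and the multiples of $G$ add up to $p(I-1)G$. By Lemma 5.3, the minimum of $D(r)$ over rankings ending there is $C_0+\operatorname{val}(s)$ for a constant $C_0$. Let $H=O(\nu^{q+3})$ be an upper bound on $L$ and on all these minima. Choose $N=O(H^{1/\delta})$ with $N^\delta>2H+2$.

The minimizing ranking of Lemma 5.3 moves list $K$ first, so it pays nothing in its first $N-L$ steps. By (9), its weighted cost is at most
$$C_0+\operatorname{val}(s)+\tfrac12+(\lambda_N-1)p\sigma. \tag{10}$$

Now consider any ranking whose weighted cost exceeds the minimum by less than $1$. It cannot end with a list on a wall, since that costs at least
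$$(\lambda_N-1)K\sigma\ge(\lambda_N-1)p\sigma+2H+1 .$$
So each $c^N_k$ with $k\le p$ has a residue in $\{0,\dots,d\}$ modulo $M$, and these cutoffs sum to at most $L$. It follows that $c^N_K\ge N-L$, and hence $c^N_K\equiv N-L\pmod M$. The $p$ residues therefore sum to $L\equiv pd$ modulo $M$. Since $pd<M$, each of them equals $d$.

The ranking thus ends in a selection $s$, and by (9) it costs at least $C_0+\operatorname{val}(s)+(\lambda_N-1)p\sigma$. Values are multiples of $8$, so comparison with (10) shows that $s$ has minimum value. As in Section 5.4, we obtain
$$\gamma\le\frac{(q+3)(\alpha K+C)}{\delta q(K-1)}$$
with $C$ independent of $K$ and $q$. Let both grow. □

## 7. Open problems

Choosing the initial segments is easy, and so is ordering a given set of segments. We have shown that doing both at once has the same exponent as finding cliques. Several questions remain.

- For fixed $K$, the smallest linear description has between $N^{0.58(K-1)}$ and $O(N^K)$ inequalities. Is the lattice graph nearly optimal here, as it is for recurrences?
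- For discounted cumulative gain our lower bound on the exponent is $\gamma/2$, while the lattice graph has about $N^K$ edges. The pairwise form (2) relies on linearity. Can matrix multiplication help at all for nonlinear discounts?
- Theorem 5.7 concerns large $K$. What is the best time per trial for three or four lists?
- We have assumed that a ranking respects the order of each base list. If both the algorithm and the comparator may reorder a combined list freely, our ramps no longer work. What is the exponent in that model?
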